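# The magnetization of the perceptron model at capacity

Claude

*Autonomous unpublished manuscript*

**La magnétisation du modèle du perceptron à sa capacité**

**Abstract:** We consider the Ising perceptron with Gaussian disorder, hard half-space constraints and an arbitrary fixed margin. Constraints are added one at a time, up to the last instant $\tau$ at which a solution exists. We show that the number of solutions at time $\tau$ has an explicit limit law, and we identify the joint limit of the magnetizations at times $\tau,\tau-1,\dots$. The replica symmetric law $\tanh(r^{1/2}z)$ holds at time $\tau-j$ when $j\to\infty$ with $j=o(N)$, and it fails for every fixed $j$.

**Résumé:** Nous considérons le perceptron d'Ising à désordre gaussien, avec des contraintes dures données par des demi-espaces et une marge fixée quelconque. Les contraintes sont ajoutées une à une, jusqu'au dernier instant $\tau$ où une solution existe. Nous déterminons la loi limite du nombre de solutions à cet instant, ainsi que celle des magnétisations aux instants $\tau,\tau-1,\dots$. La loi $\tanh(r^{1/2}z)$ subsiste à l'instant $\tau-j$ si $j\to\infty$ et $j=o(N)$, mais pas pour $j$ fixé.

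**Keywords:** spin glasses, perceptron model, storage capacity, Bernoulli sieve.

## 1 Introduction

The storage problem asks how many random patterns a neuron with binary synapses can classify correctly. Let $\Sigma_N=\{-1,1\}^N$, let $\{g_{i,k}\}$ be independent standard Gaussian variables, and fix a margin $\kappa\in\mathbb R$. Set

$$S_k(\sigma)=N^{-1/2}\sum_{i\le N}g_{i,k}\sigma_i,\qquad \mathcal S_M=\{\sigma\in\Sigma_N;\ S_k(\sigma)\ge\kappa\text{ for all }k\le M\},\qquad Z_M=|\mathcal S_M|.$$

The capacity of the sample is $\tau=\max\{M;\ Z_M\ge1\}$. For $M\le\tau$, we write $\langle\cdot\rangle_M$ for the uniform average over $\mathcal S_M$. The overlap of two configurations is $R(\sigma,\sigma')=N^{-1}\sum_i\sigma_i\sigma_i'$.

Márquez-Carreras, Rovira and Tindel [11] studied the finite temperature version of this model, with a bounded smooth potential and $M/N$ small. They proved that the magnetizations $\langle\sigma_i\rangle$ are close to independent variables of the form $\tanh(r^{1/2}z_i)$, with $z_i$ standard Gaussian. This law expresses the regularity of a system whose capacity has not been reached. It is then natural to ask when it stops being valid, and what replaces it. We answer both questions for the hard constraints above, to within a bounded number of patterns.

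Let $z$ be a standard Gaussian variable, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. For $t\in[0,1)$ and $p\ge0$, set

$$V(t)=\mathbf E\log\bar\Phi\Big(\frac{\kappa-\sqrt t\,z}{\sqrt{1-t}}\Big),\qquad \psi(p)=\mathbf E\log2\cosh(\sqrt p\,z),\qquad I(t)=\sup_{p\ge0}\Big[\psi(p)-\frac{p(1-t)}2\Big].$$

The capacity predicted by Krauth and Mézard [9] can be written as

$$\alpha_*=\min_{0\le t<1}\frac{I(t)}{|V(t)|}.\tag{1}$$

Let $q\in(0,1)$ be a minimizer, and define $r$ by $q=\mathbf E\tanh^2(\sqrt r\,z)$. Set

$$W=\bar\Phi\Big(\frac{\kappa-\sqrt q\,z}{\sqrt{1-q}}\Big),\qquad \mu=-\mathbf E\log W,\qquad \Pi(n,n')=\binom n{n'}\mathbf E\big[W^{n'}(1-W)^{n-n'}\big].$$

Finally, let $(z_i)$ be independent copies of $z$. Given these, let $(\varepsilon_i^a)_{i,a\ge1}$ be independent signs, where $\varepsilon_i^a$ has mean $\tanh(\sqrt r\,z_i)$. We call $\nu_n$ the law of $(\varepsilon_1^1,\dots,\varepsilon_1^n)$.

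**Theorem 1.1** *Fix $\kappa\in\mathbb R$. The minimizer $q$ is unique, and $\tau/N\to\alpha_*$ in probability. Moreover, for fixed $m\ge1$ and $L\ge0$, the following holds as $N\to\infty$.*

1. *The vector $(Z_{\tau-j})_{0\le j\le L}$ converges in law to $(\mathcal Z_j)_{0\le j\le L}$, where, for $1\le n_0\le\dots\le n_L$,*
$$\mathbf P(\mathcal Z_0=n_0,\dots,\mathcal Z_L=n_L)=\frac1{\mu\,n_L}\,\Pi(n_L,n_{L-1})\cdots\Pi(n_1,n_0)\,\Pi(n_0,0).\tag{2}$$
*In particular, $\mathbf P(Z_\tau=n)\to\mathbf E[(1-W)^n]/(\mu n)$ for every $n\ge1$.*

2. *Jointly with this convergence, and with $(\varepsilon_i^a)$ independent of $(\mathcal Z_j)$,*
$$\big(\langle\sigma_i\rangle_{\tau-j}\big)_{i\le m,\,j\le L}\longrightarrow\Big(\frac1{\mathcal Z_j}\sum_{a\le\mathcal Z_j}\varepsilon_i^a\Big)_{i\le m,\,j\le L}\quad\text{in law}.$$

3. *If $j_N\to\infty$ and $j_N/N\to0$, then $(\langle\sigma_i\rangle_{\tau-j_N})_{i\le m}$ converges in law to $(\tanh(\sqrt r\,z_i))_{i\le m}$.*

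Thus the law found in [11] gives way to a discrete one only during the last $O(1)$ patterns. The configuration that stores the most patterns is unique with limiting probability $\Phi(\kappa)/\mu$. For $\kappa=0$, the usual numerical values $\alpha_*\approx0.833$, $q\approx0.564$ and $r\approx2.576$ make this probability about $0.46$. No numerical value is used in the proofs.

The theorem rests on a rigidity property of the whole set of solutions. The *type* of $(\sigma^1,\dots,\sigma^n)$ is the empirical law of the $N$ columns $(\sigma_i^1,\dots,\sigma_i^n)\in\{-1,1\}^n$.

**Theorem 1.2** *Fix $\kappa\in\mathbb R$, $n\ge2$ and $\delta>0$. There exists $\epsilon>0$ such that, for $N$ large and with probability at least $1-e^{-\epsilon N}$, the following holds for all $M\ge(\alpha_*-\epsilon)N$.*

1. *Any $\sigma,\sigma'\in\mathcal S_M$ satisfy $|R(\sigma,\sigma')-q|<\delta$ or $R(\sigma,\sigma')>1-\delta$.*

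2. *Any $n$ elements of $\mathcal S_M$ whose pairwise overlaps are at most $1-\delta$ have a type within total variation distance $\delta$ of $\nu_n$.*

Near the capacity, the solutions therefore form small clusters placed at the vertices of an almost regular simplex. This is the frozen picture of [9], here for all solutions.

Let us situate these results. For $\kappa=0$, the convergence of $\tau/N$ follows from the work of Ding and Sun [5] and Huang [8], whose numerical conditions were verified by Shmalo [18]. The second moment computation of [5] concerns pairs of solutions with a prescribed profile, and is the closest precedent of Theorem 1.2. The free energy is now known for all bounded potentials [13]; see also [3, 4]. Gong and Li [7] proved that typical solutions are isolated, and we use their argument. For the symmetric perceptron, where $q=0$, Sah and Sawhney [17] found the distribution of the threshold.

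To our knowledge, neither the number of the last solutions nor their magnetization was known for the present model. We need the convergence of $\tau/N$ for every $\kappa$, so we prove it along the way. Our methods give no rate of convergence in Theorem 1.1, and they use the Gaussian disorder throughout.

Here is the idea of the proof. We first obtain a bound for coupled replicas, in the spirit of the Guerra–Talagrand bound [19]. Its sign comes from synchronization, as in Mourrat's work [12], and from a concavity property that we deduce from the Brascamp–Lieb inequality. Two elementary inequalities then show that the bound is negative at every overlap other than $q$ and $1$. Once the solutions are known to form a simplex, a new pattern keeps each of them independently with the same random probability $W$. This is a Bernoulli sieve, and the law of $\mathcal Z_0$ is that of its last occupied box, found in [6].

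Section 2 contains the one-dimensional estimates. Section 3 defines the interpolation path, and Section 4 applies it to two replicas. Theorem 1.2 is proved in Section 5. Section 6 shows that solutions exist up to $\alpha_*$, and Theorem 1.1 is proved in Section 7. Until that last section, $q$ is any minimizer in (1). Unspecified positive constants $c,K$ may change from line to line.

## 2 Preliminary results

Call $u:\mathbb R\to\mathbb R$ *regular* if it is smooth and concave, with bounded derivatives of all orders $\ge1$. Fix a regular nondecreasing $u_1$ that vanishes on $[\kappa,\infty)$ and is negative elsewhere. Set $u_\beta=\beta u_1$ and $u_\infty=\log\mathbf 1_{[\kappa,\infty)}$. With $B$ a standard Brownian motion, define

$$\ell_\beta(t,x)=\log\mathbf E\,e^{u_\beta(x+\sqrt{1-t}\,z)},\qquad v_\beta=\partial_x\ell_\beta,\qquad V_\beta(t)=\mathbf E\,\ell_\beta(t,B_t).$$

Thus $V_\infty=V$, and the heat equation gives $V_\beta'(t)=-\frac12\mathbf E\,v_\beta(t,B_t)^2$. By Prékopa's theorem, $\ell_\beta$ is concave in $x$. Moreover, for $t<1$,

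$$\ell_\infty\le\ell_\beta\le0,\qquad -\frac1{1-t}\le\partial_xv_\beta\le0,\qquad v_\beta^2\le\frac{2|\ell_\beta|}{1-t},\tag{3}$$

the last bound being a consequence of the first two. Tilting a probability by a positive power of $e^{\ell_\beta}$ lowers the mean of $|\ell_\beta|$. Together with (3), this justifies letting $\beta\to\infty$ in the Gaussian integrals below, locally uniformly in $t<1$.

**Lemma 2.1** *For $\beta=\infty$ and for all large finite $\beta$, the ratio $I/|V_\beta|$ attains its minimum $\alpha_\beta$ at some $q_\beta\in(0,1)$, and*

$$q_\beta=\mathbf E\tanh^2(\sqrt{r_\beta}\,z),\qquad\text{where}\quad r_\beta=\alpha_\beta\,\mathbf E\,v_\beta(q_\beta,B_{q_\beta})^2.\tag{4}$$

*As $\beta\to\infty$, $\alpha_\beta\downarrow\alpha_*$ and every limit point of $q_\beta$ is a minimizer in (1).*

**Proof:** The supremum defining $I(t)$ is attained at the unique $p$ such that $\mathbf E\tanh^2(\sqrt p\,z)=t$, and $I'(t)=p/2$. Since $I'(0)=0>V'(0)$, the ratio $I/|V|$ decreases near $0$.

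Let $s=1-t\to0$. From $\psi(p)=\sqrt{2p/\pi}+O(1)$ we get $I(t)=1/(\pi s)+O(1)$. From $-\log\bar\Phi(x)=x_+^2/2+\log(1+x_+)+O(1)$ we get that $|V(t)|-\mathbf E(\kappa-z)_+^2/(2s)$ is positive and of order $\log(1/s)$. Hence $I/|V|$ approaches its limit at $1$ from below, and its minimizers form a compact subset of $(0,1)$.

For finite $\beta$, the ratio tends to infinity at $1$, and it decreases to $I/|V|$ as $\beta\to\infty$. This gives the existence and the convergence. Finally, (4) says that the derivative of $I+\alpha_\beta V_\beta$ vanishes at $q_\beta$. □

Fix $\beta$, and drop it from the notation. Consider the diffusions

$$dX_t=v(t,X_t)\,dt+dB_t,\quad X_q=\sqrt q\,z,\qquad\qquad dY_p=\tanh Y_p\,dp+dB_p,\quad Y_r=\sqrt r\,z.$$

Given their starting points, $X_t$ and $Y_p$ have the laws of a Brownian motion tilted by $e^{\ell(t,\cdot)}$ and by $\cosh$, respectively. Set

$$\hat r(t)=\alpha\,\mathbf E\,v(t,X_t)^2,\qquad\hat q(p)=\mathbf E\tanh^2Y_p,\qquad\mathcal H(y)=\log2\cosh y-y\tanh y>0.$$

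Itô's formula gives

$$\hat r'=\alpha\,\mathbf E(\partial_xv)^2,\quad\hat q'=\mathbf E\cosh^{-4}Y_p,\quad\frac d{dt}\,\alpha\mathbf E\,\ell(t,X_t)=\frac{\hat r}2,\quad\frac d{dp}\mathbf E\,\mathcal H(Y_p)=-\frac{1-\hat q}2.\tag{5}$$

The function $\hat q$ increases from $q$ to $1$, and we call $\hat p$ its inverse. Note that $\hat r(q)=\hat p(q)=r$. For $\theta\in[0,1]$, set $\hat r_\theta=\theta\hat r+(1-\theta)r$. We say that $(\beta,\theta)$ is *stable* if

$$\hat r'(q)\,\hat q'(r)<1\qquad\text{and}\qquad\int_q^t(\hat r_\theta-\hat p)<0\quad\text{for all }t\in(q,1).\tag{6}$$

**Proposition 2.2** *The pair $(\infty,1)$ is stable. If $\theta_0<1$ and $\beta$ is large enough, then $(\beta,\theta)$ is stable for all $\theta\le\theta_0$.*

The proof compares the two constants $3/2$ and $2\log2$ of the next lemma. Set $\mathcal E=\varphi/\bar\Phi$.

**Lemma 2.3**

1. *We have $-2\log\bar\Phi-\mathcal E^2\ge\frac32(\mathcal E')^2$ on $\mathbb R$.*

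2. *Let $Y$ have density $f(y)\cosh y$, with $f$ even and nonincreasing on $\mathbb R_+$, and let $w=\cosh^{-2}Y$. Then $2\,\mathbf E\mathcal H(Y)\,\mathbf Ew^2\le2\log2\,(\mathbf Ew)^2$.*

**Proof:** 1. Put $d=\mathcal E-x>0$ and $\omega=\mathcal E'=\mathcal Ed\in(0,1)$. Then $d'=\omega-1$ and $\omega'd=\omega(d^2+\omega-1)$. Consider

$$G=\tfrac23(1-\omega)-\omega'd=(1-\omega)(\omega+\tfrac23)-\omega d^2.$$

At a zero of $G$, substituting these relations gives

$$\frac{\omega d}{1-\omega}\,G'=-\frac49+\frac43\omega-2\omega^3\le-\frac49+\frac{8\sqrt2}{27}<0.$$

Now $d$, $1-\omega$ and $\omega'$ are the mean, variance and third cumulant of $z-x$ given $z>x$. As $x\to+\infty$, $x(z-x)$ converges under this conditioning, with its moments, to an exponential variable. So $1-\omega\sim x^{-2}$ and $\omega'd=O(x^{-4})$, and $G>0$ for large $x$. A largest zero of $G$ would satisfy $G'\ge0$, so $G>0$ everywhere. The difference of the two sides of the claim vanishes at $-\infty$ and has derivative $3\mathcal EG>0$.

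2. Let $c=2\log2$ and $k(y)=2\mathcal H(y)\cosh^2y+c\cosh^{-2}y-2c$. In the variable $x=\tanh^2y$, we have $\mathcal H=\sum_{i\ge1}(1-x^i)/(2i(2i-1))$. Hence $k$ is a convex function of $x$, equal to $0$ at $x=0$ and tending to $+\infty$ at $x=1$. So there is $y_0$ such that $k\le0$ for $|y|\le y_0$ and $k\ge0$ for $|y|\ge y_0$. Two integrations by parts give $\int\mathcal H\cosh=\pi$. Therefore

$$\mathbf E[2\mathcal H(Y)+cw^2-2cw]=\int\frac{kf}{\cosh}\le f(y_0)\int\frac k{\cosh}=f(y_0)\,\pi\Big(2-\frac{3c}2\Big)\le0.$$

We conclude by using $2\mathbf Ew-\mathbf Ew^2\le(\mathbf Ew)^2/\mathbf Ew^2$. □

**Proof of Proposition 2.2:** Take first $\beta=\infty$, and set

$$A_1(t)=\int_t^1(\hat r(s)-\hat r(t))\,ds,\qquad A_2(t)=\int_t^1(\hat p(s)-\hat p(t))\,ds.$$

We have $\mathbf E\,\ell(t,X_t)\to0$ as $t\to1$. Indeed, $\ell e^\ell$ is bounded and tends to $0$ along $B$, which gives the convergence conditionally on $X_q$, and this convergence is monotone. With $\xi=(\kappa-X_t)/\sqrt{1-t}$, relations (5) and Lemma 2.3 then give

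$$A_1(t)=\alpha\,\mathbf E\big[-2\log\bar\Phi(\xi)-\mathcal E(\xi)^2\big]\ge\tfrac32(1-t)^2\,\hat r'(t).$$

The density of $Y_p$ is $f\cosh$, where $f$ is obtained from even log-concave functions by products and convolutions. So Lemma 2.3 applies, and for $p=\hat p(t)$,

$$A_2(t)=\int_p^\infty(1-\hat q)=2\,\mathbf E\mathcal H(Y_p)\le2\log2\,(1-t)^2\,\hat p'(t).$$

Since $\alpha V(q)+I(q)=0$, we have $A_1(q)=2\psi(r)-2r(1-q)=A_2(q)$. As $2\log2<3/2$, this gives $\hat r'(q)<\hat p'(q)$, which is the first part of (6).

Next, $A_1'=-(1-t)\hat r'$ and $A_2'=-(1-t)\hat p'$, so that

$$(\log A_1)'\ge-\frac2{3(1-t)}>-\frac1{2\log2\,(1-t)}\ge(\log A_2)'.$$

Thus $A_1>A_2$ on $(q,1)$. The function $(1-t)^{-1}\int_t^1(\hat r-\hat p)$ vanishes at $q$ and has derivative $(A_1-A_2)/(1-t)^2$, so it is positive on $(q,1)$. Since $\int_q^1(\hat r-\hat p)=0$, the pair $(\infty,1)$ is stable.

For finite $\beta$, it is enough to treat $\theta=\theta_0$, along a sequence $\beta\to\infty$ such that $q_\beta$ converges to a minimizer $q$. The functions $\hat r$ and $\hat p$ converge locally uniformly, together with their first derivatives. So $\hat r'<\hat p'$ on $[q_\beta,q_\beta+\delta]$, for some fixed $\delta>0$.

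The primitives of $\hat r$ and $\hat p$ are increasing. By (5), their total increments are bounded by $2\alpha_\beta|V_\beta(q_\beta)|$ and $r_\beta(1-q_\beta)+2\mathbf E\mathcal H(\sqrt{r_\beta}\,z)$, and these bounds converge to the total increments for $\beta=\infty$. The primitives therefore converge uniformly up to $t=1$. In the limit, $\int_q^t(\hat r_{\theta_0}-\hat p)\le-(1-\theta_0)\int_q^t(\hat r-r)$, which is bounded away from $0$ on $[q+\delta/2,1]$. □

## 3 Definition of the path

In this section $u$ is regular, $n\ge1$, and $U(y)=\sum_{a\le n}u(y_a)$. We view $x=(\sigma^1,\dots,\sigma^n)$ as a list of columns $x_i\in\{-1,1\}^n$, and set $R(x,x')=N^{-1}\sum_ix_ix_i'^{\,T}$ and $S_k(x)=(S_k(\sigma^a))_{a\le n}$. For $A\subset\Sigma_N^n$, define

$$F_N(A)=\frac1N\mathbf E\log\sum_{x\in A}\exp\Big(\sum_{k\le M}U(S_k(x))+h(x)\Big),\qquad h(x)=\sum_{i,a}h_i\sigma_i^a,$$

where the $h_i$ are independent centered Gaussian variables of variance $b_N$. We write $P\cdot Q=\operatorname{tr}(PQ)$, and $J$ is the matrix whose entries all equal $1$.

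Fix a positive semidefinite matrix $C$. Consider a step function $Q$ equal to $Q_j$ on $[\zeta_j,\zeta_{j+1})$, where

$$0=\zeta_0<\dots<\zeta_{k+1}=1,\qquad0\preceq Q_0\preceq\dots\preceq Q_k\preceq Q_{k+1}=C.$$

Let $\eta_j$ be centered Gaussian with covariance $Q_{j+1}-Q_j$, and $X_0$ centered Gaussian with covariance $Q_0$. Define

$$f_{k+1}=U,\qquad f_j(y)=\frac1{\zeta_{j+1}}\log\mathbf E\,e^{\zeta_{j+1}f_{j+1}(y+\eta_j)},\qquad\mathcal V(Q)=\mathbf Ef_0(X_0).$$

Each $f_j$ is concave. Write $v_j=\nabla f_j$ and $H_j=\nabla^2f_j$. Let $T_j$ be the Markov kernel given by the law of $y+\eta_j$ tilted by $e^{\zeta_{j+1}f_{j+1}}$, and let $(X_j)$ be the associated chain. Then $v_j(X_j)$ is a martingale, so the matrices $P_j=\mathbf E[v_jv_j^T(X_j)]$ are nondecreasing. We call $P$ the corresponding step function.

Let $Q$ move along a segment, with velocities $\Delta_j$ and $\Delta_{k+1}=0$, and denote the derivative by a dot. The heat equation gives

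$$\dot f_j+\tfrac12\Delta_j\cdot(H_j+\zeta_{j+1}v_jv_j^T)=T_j\big[\dot f_{j+1}+\tfrac12\Delta_{j+1}\cdot(H_{j+1}+\zeta_{j+1}v_{j+1}v_{j+1}^T)\big].\tag{7}$$

Summing over $j$, we obtain

$$\dot{\mathcal V}=-\frac12\int_0^1P(s)\cdot\Delta(s)\,ds.\tag{8}$$

In particular, $\mathcal V$ extends by $L^1$ continuity to all nondecreasing paths between $0$ and $C$. A *trial path* is a path with $k=1$, given by $(Q_0,Q_1,\zeta)$, where $\zeta=\zeta_1$.

**Proposition 3.1** *Assume that $M/N\to\alpha$ and $b_N\to b$. Let $A_N$ be nonempty sets on which $R(x,x)=C_N$, with $C_N\to C$. Then, for any trial path,*

$$F_N(A_N)\le\alpha\mathcal V(Q)-\frac\alpha2\Big(P_1\cdot C-\int_0^1P\cdot Q\Big)+\frac1{N\zeta}\mathbf E\log\mathbf E_1\Big(\sum_{x\in A_N}e^{\sum_iy_i\cdot x_i}\Big)^\zeta+o(1).\tag{9}$$

*Here the $y_i$ are independent, each is the sum of two independent centered Gaussian vectors with covariances $\alpha P_0+bJ$ and $\alpha(P_1-P_0)$, and $\mathbf E_1$ integrates the second ones.*

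The concavity of $u$ enters through the following lemma.

**Lemma 3.2** *If $Q$ is a trial path and $Q'$ is any nondecreasing path between $0$ and $C$, then $\mathcal V(Q')\le\mathcal V(Q)-\frac12\int_0^1P\cdot(Q'-Q)$.*

**Proof:** We may assume that $Q'$ is a step function. Let $\bar Q$ be obtained by averaging $Q'$ over $[0,\zeta)$ and over $[\zeta,1)$. For nondecreasing matrix paths $P'$ and $Q'$, we have $(P'(s)-P'(s'))\cdot(Q'(s)-Q'(s'))\ge0$. Integrating on each of the two intervals gives $\int P'\cdot(Q'-\bar Q)\ge0$. By (8), $\mathcal V$ decreases along the segment from $\bar Q$ to $Q'$. It remains to show that $\mathcal V$ is concave in $(Q_0,Q_1)$.

Write $T=T_0$, and let Var and Cov refer to this kernel. For $j=0,1$, set

$$a_j=-(\zeta_{j+1}-\zeta_j)\Delta_jv_j,\qquad\phi_j=\tfrac12a_j\cdot v_j,\qquad D_j\phi=\dot\phi+\tfrac12\Delta_j\cdot\nabla^2\phi+\zeta_jv_j^T\Delta_j\nabla\phi.$$

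Then $\dot{\mathcal V}=\mathbf E(\phi_0+T\phi_1)(X_0)$ and $\ddot{\mathcal V}=\mathbf E\,D_0(\phi_0+T\phi_1)(X_0)$. Differentiating (7) in $y$ gives

$$D_1v_1=H_1a_1,\qquad D_0v_0=H_0a_0+\nabla T\phi_1.$$

For $j=0$, identity (7) holds for any smooth family $f_1$. Linearizing it in the direction $\phi_1$ gives

$$D_0T\phi_1=TD_1\phi_1+a_0\cdot\nabla T\phi_1+\zeta\operatorname{Var}(\phi_1).$$

Furthermore, since $H_j\preceq0$,

$$D_j\phi_j=a_j\cdot D_jv_j-\tfrac12(\zeta_{j+1}-\zeta_j)\operatorname{tr}\big[(\Delta_jH_j)^2\big]\le a_j\cdot D_jv_j.$$

We also have $H_0=TH_1+\zeta\operatorname{Cov}(v_1)$ and $\nabla T\phi_1=T(H_1a_1)+\zeta\operatorname{Cov}(v_1,\phi_1)$. Collecting terms, with $a_0$ frozen at the starting point of $T$,

$$D_0(\phi_0+T\phi_1)\le T\big[(a_0+a_1)^TH_1(a_0+a_1)\big]+\zeta\operatorname{Var}(a_0\cdot v_1+\phi_1).\tag{10}$$

The gradient of $a_0\cdot v_1+\phi_1$ is $H_1(a_0+a_1)$. The Brascamp–Lieb inequality [2] states that, under a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, the variance of $F$ is at most the mean of $\nabla F^T(\nabla^2\Psi)^{-1}\nabla F$. Apply it to $\Psi(\xi)=|\xi|^2/2-\zeta f_1(y+(Q_1-Q_0)^{1/2}\xi)$, and use $G^T(\mathrm{Id}+\zeta GG^T)^{-1}G\preceq\zeta^{-1}\mathrm{Id}$ with $G=(Q_1-Q_0)^{1/2}(-H_1)^{1/2}$. This shows that the right-hand side of (10) is nonpositive. □

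We shall use Panchenko's perturbation and synchronization theorems ([15] and [16, Section 5], with [14, Chapters 2 and 3]). They involve only the scalar products between configurations, and take the following form. Let $G_N$ be random finite measures on countable sets of $d$-tuples of unit vectors, with a Gram matrix that is constant on each set. Let $R$ denote the matrix of scalar products between two tuples. There is a centered Gaussian field $\mathfrak h$, of constant and bounded variance, which depends on an auxiliary random parameter $\omega$ and has the following properties.

- Its covariance is a series, with nonnegative coefficients, of products of kernels $\lambda^TR^{\circ p}\lambda$, where $\circ$ denotes the entrywise power.
- Suppose that $\log\int e^{N^{3/8}\mathfrak h}dG_N$ has $L^1$ fluctuations $O(\sqrt N)$, uniformly in $\omega$. Then the errors in the matrix Ghirlanda–Guerra identities for the tilted Gibbs measure tend to $0$ on average over $\omega$.
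- In any limit of the overlap array that satisfies these identities, the off-diagonal blocks have the law of $(\tilde Q(s_{l,l'}))$. Here $\tilde Q$ is a nondecreasing path of positive semidefinite matrices, and $(s_{l,l'})$ is the overlap array of the Ruelle cascade with uniform overlap distribution.

**Proof of Proposition 3.1:** Let $(w_\gamma)$ be Poisson–Dirichlet weights with parameter $\zeta$. Set

$$L_k(x,\gamma)=N^{-1/2}\sum_i(\eta_{i,k}+\eta_{i,k,\gamma})\cdot x_i,$$

where the $\eta$ are independent Gaussian vectors with covariances $P_0$ and $P_1-P_0$. We regard $(x,\gamma)$ as the $n+1$ unit vectors $\sigma^1/\sqrt N,\dots,\sigma^n/\sqrt N,e_\gamma$ of $\mathbb R^N\oplus\ell^2$, and let $\mathfrak h$ be the corresponding field. Our path replaces the constraints by linear terms, one at a time:

$$\Gamma_k=\mathbf E\log\sum_{x\in A_N,\,\gamma}w_\gamma\exp\Big(\sum_{j\le k}U(S_j(x))+\sum_{k<j\le M}L_j(x,\gamma)+h(x)+N^{3/8}\mathfrak h(x,\gamma)\Big).$$

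The exponent is the sum of a part that does not depend on $\gamma$ and of parts that are i.i.d. in $\gamma$. Recall that multiplying the underlying Poisson points by i.i.d. marks $\mathcal M_\gamma$ amounts, in law, to multiplying them by $(\mathbf E\mathcal M^\zeta)^{1/\zeta}$ [14, Chapter 2]. This has three consequences.

- Two replicas have the same label $\gamma$ with probability $1-\zeta$.
- Up to $O(1)$ fluctuations, the logarithm is an $O(\sqrt N)$-Lipschitz function of the Gaussian variables that do not depend on $\gamma$. So the concentration hypothesis holds.
- Since $\mathfrak h$ contributes $O(N^{3/4})$, $\Gamma_0/N$ is the third term of (9), up to $o(1)$.

Also $\Gamma_M/N=F_N(A_N)+o(1)$. If $\langle\cdot\rangle$ is the Gibbs average without the $k$-th term, then

$$\Gamma_k-\Gamma_{k-1}=\mathbf E\log\langle e^{U(S_k)}\rangle-\mathbf E\log\langle e^{L_k}\rangle.\tag{11}$$

It is enough to prove that, on average over $\omega$ and uniformly in $k$, (11) is at most $\Theta+o(1)$, where $\Theta=\mathcal V(Q)-\frac12(P_1\cdot C-\int P\cdot Q)$.

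Suppose not. The quantity (11) is bounded, so for some $k=k_N$ it exceeds $\Theta+\delta$ on a set of $\omega$ whose probability is bounded below. We can then choose $\omega_N$ in this set, and a subsequence, along which the overlap array converges and its limit satisfies the identities. The limiting path is $\tilde Q=\operatorname{diag}(Q',\mathbf 1_{[\zeta,1)})$, with $Q'\preceq C$.

Both terms of (11) are continuous functionals of the law of the array, as in [14, Theorem 1.3]. Computing them on the cascade shows that (11) tends to

$$\mathcal V(Q')-\frac12\Big(P_1\cdot C-\int_0^1P\cdot Q'\Big).$$

By Lemma 3.2 this is at most $\Theta$, a contradiction. □

## 4 Two coupled replicas

Fix $\beta$ and $\theta\in[0,1]$, with $\theta=1$ if $\beta=\infty$, and write $(\alpha,q,r)$ for $(\alpha_\beta,q_\beta,r_\beta)$. As in Section 2, $\ell$, $v$ and $V$ refer to $u_\beta$. Since $\alpha V(q)+I(q)=0$, the replica symmetric free energy at density $\theta\alpha$, in a field of variance $(1-\theta)r$, is

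$$\mathcal F(\theta)=\theta\alpha V(q)+\psi(r)-\frac{\theta r(1-q)}2=(1-\theta)\psi(r).$$

For $\beta<\infty$, let $\bar F(\theta,\rho)$ be the largest limit point of $F_N(A_N)$ over all sequences such that $M/N\to\theta\alpha$, $b_N\to(1-\theta)r$, and $A_N$ is the set of pairs with a given overlap $\rho_N\to\rho$. This function is upper semicontinuous.

For $\beta=\infty$, let $\bar F(1,\rho)$ be the infimum over finite $\beta'$ of the same quantity, computed with $u_{\beta'}$, $M/N\to\alpha_*$ and $b_N=0$. Letting $\beta'\to\infty$, we may use (9) with $u_\infty$ whenever $C-Q_1$ is a positive multiple of the identity.

**Proposition 4.1** *Assume that $(\beta,\theta)$ is stable. Then $\bar F(\theta,\rho)<2\mathcal F(\theta)$ for all $\rho\in[-1,1]\setminus\{q\}$, except possibly at $\rho=1$ when $\beta=\infty$. Moreover, $\bar F(\theta,\rho)\le2\mathcal F(\theta)-c(\rho-q)^2$ on a neighborhood of $q$, where neither $c$ nor the neighborhood depends on $\theta$.*

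**Proof:** In the last term of (9), we may add $\lambda\sum_i(\sigma_i^1\sigma_i^2-\rho_N)$ to the exponent and then sum over all pairs, which factorizes the sum over sites. The second derivative in $\lambda$ of the resulting bound is at most the variance of a sign, hence at most $1$. So if its first derivative at $\lambda=0$ is $D$, we gain at least $D^2/2$. Put $a=\hat r'(q)\hat q'(r)<1$.

*Case 1: $|\rho|\le q$.* Take $Q_0=Q_1=\begin{pmatrix}q&\rho\\\rho&q\end{pmatrix}$. Then $f_0(y)=\ell(q,y_1)+\ell(q,y_2)$ and $\mathcal V=2V(q)$. The matrix $\alpha P_0=\alpha P_1$ has diagonal entries $r$, and an off-diagonal entry that we call $c(\rho)$. At $\lambda=0$, the bound equals $2\mathcal F(\theta)$.

Let $T(c)=\mathbf E[\tanh y^1\tanh y^2]$, where $y^1,y^2$ are centered Gaussian with variance $r$ and covariance $c$. Then

$$D=T\big(\theta c(\rho)+(1-\theta)r\big)-\rho.$$

We have $c(q)=r$ and $T(r)=q$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $|c'|\le\hat r'(q)$ and $|T'|\le\hat q'(r)$. Hence $D\ge(1-a)(q-\rho)$.

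*Case 2: $\rho=t>q$.* Take $Q_0=qJ$, $Q_1=tJ$ and $\zeta=\eta/2$, with $\eta$ close to $1$. Then $\alpha P_j=r_jJ$, where $r_0$ and $r_1$ are differentiable functions of $\eta$, equal to $r$ and $\hat r(t)$ at $\eta=1$. Put $p_j=\theta r_j+(1-\theta)r$. At $\lambda=0$, the bound is

$$\mathcal B(\eta)=\frac{2\theta\alpha}\eta\mathbf E\log\mathbf E\big[e^{\eta\ell(t,B_t)}\,\big|\,B_q\big]-\theta\big[r_1(1-t)+\eta(r_1t-r_0q)\big]+\frac2\eta\mathbf E\log\mathbf E\big[(2\cosh B_{p_1})^\eta\,\big|\,B_{p_0}\big].$$

At $\eta=1$, the first term is $2\theta\alpha V(q)$ and the last one is $2\psi(p_0)+p_1-p_0$. It follows that $\mathcal B(1)=2\mathcal F(\theta)$, and that the partial derivatives in $r_0$ and $r_1$ vanish there.

At $\eta=1$ we also have $D=\hat q(\hat r_\theta(t))-t$. Since $a<1$ and $\hat r_\theta\le\hat r$, this gives $-D\ge c(t-q)$ for $t$ near $q$. For general $t$, we are done unless $D=0$. In that case $t<1$ and $p_1=\hat p(t)$. By (5), and since $\frac d{dp}\mathbf E\log\cosh Y_p=(1+\hat q)/2$,

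$$\mathcal B'(1)=\theta\int_q^t\hat r-\theta\big(t\hat r(t)-qr\big)+\int_r^{p_1}\hat q=\int_q^t\hat r_\theta-(tp_1-qr)+\int_r^{p_1}\hat q=\int_q^t(\hat r_\theta-\hat p).$$

This is negative by (6), so $\mathcal B(\eta)<2\mathcal F(\theta)$ for some $\eta>1$.

*Case 3: $\rho=-t<-q$.* Let $J^-=2\,\mathrm{Id}-J$, and take $Q_0=qJ^-$, $Q_1=tJ^-$, $\zeta=1/2$ and $\lambda=0$. We work first with a finite potential. By symmetry between the two replicas, $\theta\alpha P_j=p_jJ^-+p_j'J$, with $0\le p_0\le p_1$ and $0\le p_0'\le p_1'$.

Use Jensen's inequality on the component of $y_i$ along $(1,1)$, whose coefficient has variance $p_1'+(1-\theta)r$. On $A_N$, this contributes $(p_1'+(1-\theta)r)(1-t)$. Summing then over all pairs, the other component contributes $2\psi(p_0)+p_1-p_0$. The second term of (9) equals $-(p_1-p_0q)-p_1'(1-t)$. Altogether, the bound is at most

$$\theta\alpha\mathcal V+2\psi(p_0)-p_0(1-q)+(1-\theta)r(1-t)\le2\mathcal F(\theta)-\theta\alpha\big(2V(q)-\mathcal V\big)-(1-\theta)r(t-q),$$

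by the definition of $I(q)$. Finally,

$$\mathcal V=2\,\mathbf E\log\mathbf E\big[e^{(\ell(t,B_t)+\ell(t,-B_t))/2}\,\big|\,B_q\big]<2V(q)$$

by the Cauchy–Schwarz inequality, which is strict because $e^{\ell(t,x)}$ and $e^{\ell(t,-x)}$ are not proportional. The case $\beta=\infty$, including $t=1$, follows by monotone convergence. □

## 5 Proof of Theorem 1.2

Say that a law $\nu$ on $\{-1,1\}^n$ is *forbidden* if the following holds for some finite $\beta$: with $u=u_\beta$ and $b_N=0$, the limit points of $F_N(A_N)$ are bounded by a negative constant whenever $M/N\to\alpha_*$ and $A_N$ consists of the tuples of a given type $\nu^N\to\nu$.

In that case there is $\epsilon>0$ such that $F_N\le-\epsilon$ for $N$ large, for $M=\lfloor(\alpha_*-\epsilon)N\rfloor$ and for all types within $\epsilon$ of $\nu$. The logarithm of the partition function is an $O(\sqrt N)$-Lipschitz function of $g$, there are polynomially many types, and a tuple of solutions has weight $1$. By Gaussian concentration, with probability at least $1-e^{-cN}$, no tuple of solutions has a type within $\epsilon$ of $\nu$.

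By Propositions 2.2 and 4.1, and since $\mathcal F(1)=0$, a law on $\{-1,1\}^2$ is forbidden if its overlap is neither $q$ nor $1$.

Now let $\nu\ne\nu_n$ have all its pairwise overlaps equal to $q$. Choose $\phi$ with $|\phi|\le1$ and $\nu(\phi)\ne\nu_n(\phi)$. Apply (9) with $Q_0=Q_1=qJ$, add $\lambda\sum_i(\phi(x_i)-\nu^N(\phi))$ to the exponent, and sum over all tuples. As $\beta\to\infty$, we have $\alpha_*P_j\to rJ$, and the bound tends to at most

$$n\big(\alpha_*V(q)+I(q)\big)+\lambda\big(\nu_n(\phi)-\nu(\phi)\big)+\frac{\lambda^2}2.$$

The first term is zero, so $\nu$ is forbidden.

The types that violate either assertion of the theorem lie in a compact set. Each law in this set is forbidden, or has a forbidden two-dimensional marginal. A finite covering and the monotonicity of $\mathcal S_M$ complete the proof. □

The same argument, with $n=1$ and $Q_0=Q_1=q$, gives at density $\alpha>\alpha_*$ a bound that is at most $\alpha V(q)+I(q)<0$. Hence

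$$\mathbf P(\tau>\alpha N)\to0\qquad\text{for all }\alpha>\alpha_*.\tag{12}$$

## 6 Existence of solutions up to the capacity

We first need a lower tail estimate for the effect of one constraint, of the kind used in [1, 20]. Below, $S$ is a copy of $S_1$ that is independent of everything else.

**Lemma 6.1** *Let $\bar\rho\in(0,1)$. There exist $K,a>0$ such that, for every probability $G$ on $\Sigma_N$ with $G^{\otimes2}(R>\bar\rho)\le\eta$ and every $x>0$,*

$$\mathbf P\big(G(S\ge\kappa)\le x\big)\le K(x+\eta)^a.$$

**Proof:** Sample $j$ points from $G$. With probability at least $1-j^2\eta$, their pairwise overlaps are at most $\bar\rho$. By Slepian's lemma,

$$\mathbf E\big(1-G(S\ge\kappa)\big)^j\le j^2\eta+\mathbf P\Big(\sqrt{\bar\rho}\,z+\sqrt{1-\bar\rho}\,\max_{l\le j}z_l<\kappa\Big)\le j^2\eta+Kj^{-c}.$$

The left-hand side is at least $(1-x)^j\,\mathbf P(G(S\ge\kappa)\le x)$. For $x+\eta$ small, take $j=\lfloor(x+\eta)^{-1/3}\rfloor$. □

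**Proposition 6.2** *For every $\epsilon\in(0,\alpha_*)$, there is $\delta>0$ such that $\mathbf P(Z_{\lfloor(\alpha_*-\epsilon)N\rfloor}>e^{\delta N})\to1$.*

**Proof:** Fix $\theta_0<1$ with $\theta_0\alpha_*>\alpha_*-\epsilon$. Take $\beta$ finite and large, and use the notation of Section 4.

*Step 1: adding one term.* Let $u$ be regular, and let $V_u$ be the analogue of $V_\beta$. For any Gibbs average independent of $S$, we claim that

$$\big|\mathbf E\log\langle e^{u(S)}\rangle-V_u(q)-V_u'(q)\,\mathbf E\langle R-q\rangle\big|\le K\,\mathbf E\langle(R-q)^2\rangle.\tag{13}$$

As in [11, 20], set $S_s=\sqrt s\,S+\sqrt{1-s}\,(\sqrt q\,z+\sqrt{1-q}\,\xi)$, with $\xi$ standard Gaussian, and $\phi(s)=\mathbf E\log\langle\mathbf E_\xi e^{u(S_s)}\rangle$. Integration by parts gives

$$\phi'(s)=-\tfrac12\mathbf E\big\langle(R_{1,2}-q)\,u'(S_s^1)\,u'(S_s^2)\big\rangle_s,$$

where $\langle\cdot\rangle_s$ is tilted by $e^{u(S_s)}$ and each replica has its own $\xi$. So $\phi(0)=V_u(q)$ and $\phi'(0)=V_u'(q)\mathbf E\langle R-q\rangle$.

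A second integration by parts writes $\phi''$ as a finite sum of averages of $(R_{1,2}-q)(R_{l,l'}-q)$ times bounded factors. The density of the tilt has a bounded expectation over $(S,z,\xi)$, by Jensen's inequality and because $u$ is Lipschitz. Hence $|\phi''|\le K\mathbf E\langle(R-q)^2\rangle$, which proves (13).

*Step 2: the free energy at finite $\beta$.* We follow the scheme of [19]. Let $M=\lfloor\alpha N\rfloor$ and

$$\Gamma_k=\frac1N\mathbf E\log\sum_\sigma\exp\Big(\sum_{j\le k}u_\beta(S_j(\sigma))+\sqrt{r/\alpha}\sum_{k<j\le M}S_j(\sigma)\Big),\qquad D_k=\mathcal F(k/M)-\Gamma_k.$$

Then $D_0=o(1)$. Apply (13) to $u_\beta$ and to $u(x)=\sqrt{r/\alpha}\,x$. In both cases $V_u'(q)=-r/(2\alpha)$, so the linear terms cancel. The two values of $V_u(q)$ differ by $-\psi(r)/\alpha$. Therefore

$$D_k-D_{k-1}\le\frac KN\,\mathbf E\langle(R-q)^2\rangle+O(N^{-2}),$$

where $\langle\cdot\rangle$ omits the $k$-th term.

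By Propositions 2.2 and 4.1 and upper semicontinuity, $\bar F(\theta,\rho)\le2\mathcal F(\theta)-c(\rho-q)^2$ on $[0,\theta_0]\times[-1,1]$. Jensen's inequality, and Gaussian concentration for each of the $N+1$ values of the overlap, then give

$$c\,\mathbf E\langle(R-q)^2\rangle\le\frac1N\mathbf E\log\big\langle e^{cN(R-q)^2}\big\rangle\le2D_{k-1}+o(1),$$

uniformly in $k\le\theta_0M$. The same bound holds, with $D_k$, when the $k$-th term is kept. By Gronwall's lemma, $D_k\le o(1)$ and $\mathbf E\langle(R-q)^2\rangle=o(1)$ in this range.

Take $k=\lfloor\theta_0M\rfloor$. By integration by parts, the Gibbs mean of the linear terms is $N(1-\theta_0)r(1-q)+o(N)$. Removing them with Jensen's inequality, we get

$$\frac1N\mathbf E\log\sum_\sigma e^{\sum_{j\le k}u_\beta(S_j(\sigma))}\ge(1-\theta_0)\big(\psi(r)-r(1-q)\big)-o(1)=(1-\theta_0)\,\mathbf E\mathcal H(\sqrt r\,z)-o(1).$$

Since $r_\beta$ stays bounded, this exceeds $3\delta$ for large $N$, with $\delta>0$ independent of $\beta$. As $u_\beta\le0$, the same lower bound holds for $k=M'=\lfloor(\alpha_*-\epsilon)N\rfloor$.

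*Step 3: hard constraints.* Set $\operatorname{Log}Z=\max(\log Z,\delta N)$, and replace the $M'$ factors $e^{u_\beta(S_j)}$ by $\mathbf 1_{S_j\ge\kappa}$, one at a time. Let $Z'$ and $G$ be the partition function and the Gibbs measure without the $j$-th factor. If $Z'\le e^{\delta N}$, this factor does not affect $\operatorname{Log}$.

Otherwise, all atoms of $G$ are at most $e^{-\delta N}$. So $G^{\otimes2}(R>\bar\rho)\le e^{-\delta N/2}$ for some $\bar\rho<1$ depending only on $\delta$. By Lemma 6.1, the variable $\Delta=\min(N,-\log G(S_j\ge\kappa))$ has a conditional second moment at most $K$, independently of $\beta$.

Either factor lowers $\operatorname{Log}Z'$ by at most $\Delta$. Splitting according to whether $\Delta\le s$, we see that the two effects differ on average by at most

$$e^s\,\mathbf E\big[e^{u_\beta(z)}\mathbf 1_{z<\kappa}\big]+K/s.$$

Taking $s$ large, and then $\beta$ large, we obtain $\mathbf E\operatorname{Log}Z_{M'}\ge2\delta N$. The bound on $\Delta$ and the Efron–Stein inequality also give $\operatorname{Var}(\operatorname{Log}Z_{M'})\le KN$. The result follows from Chebyshev's inequality. □

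Together with (12), this proves that $\tau/N\to\alpha_*$ in probability.

## 7 Proof of Theorem 1.1

The next lemma is due to Gong and Li [7]. We recall its proof, because we need it uniformly in $M$. A point of a set $A\subset\Sigma_N$ is *crowded* if it has overlap larger than $\bar\rho$ with another point of $A$.

**Lemma 7.1** *There exist $\bar\rho\in(q,1)$ and $c>0$ such that, for $N$ large and $\alpha_*N/2\le M\le3\alpha_*N$, the expected fraction of crowded points in $\mathcal S_M$ is at most $e^{-2c\sqrt N}$. The fraction is taken to be $0$ for the empty set.*

**Proof:** Replace $M$ by a Poisson variable with mean $M$, which costs a factor $O(\sqrt N)$. Let $\sigma,\sigma'$ be at Hamming distance $d\le N/4$. A pattern lies in the wedge $\{S(\sigma)\ge\kappa>S(\sigma')\}$ with probability at least $c\sqrt{d/N}$.

If both configurations are solutions, this wedge contains no pattern. The patterns outside the wedge are independent of those inside. They determine whether $\sigma$ is a solution, and keeping only them can only increase $Z$. Hence

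$$\mathbf E\big[\mathbf 1_{\sigma,\sigma'\in\mathcal S}/Z\big]\le e^{-c\sqrt{dN}}\,\mathbf E\big[\mathbf 1_{\sigma\in\mathcal S}/Z\big].$$

Summing over $\sigma$ and $\sigma'$ gives the bound $\sum_{1\le d\le(1-\bar\rho)N/2}\binom Nde^{-c\sqrt{dN}}$. For $\bar\rho$ close to $1$, we have $\binom Nd\le e^{c\sqrt{dN}/2}$ in this range. □

**Proof of Theorem 1.1:**

*Step 1: the effect of one pattern.* By Proposition 6.2, we can choose $\epsilon_N\to0$ so slowly that $Z_{M_-}\to\infty$ in probability, where $M_-=\lfloor(\alpha_*-\epsilon_N)N\rfloor$. Put $M_+=\lfloor2\alpha_*N\rfloor$.

Call a set *good* if all its overlaps are within $\delta_N$ of $q$ or $1$, and its fraction of crowded points is at most $e^{-c\sqrt N}$. By Theorem 1.2 and Lemma 7.1, we can choose $\delta_N\to0$ so that, with probability $1-O(N^{-3})$, all the sets $\mathcal S_M$ with $M_-\le M\le3\alpha_*N$ are good. In particular, with probability tending to $1$, $\mathcal S_{M_-}$ contains two points with overlap at most $\bar\rho$. This overlap tends to $q$, and the argument applies to any minimizer. So $q$ is unique.

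Condition on the first $M$ patterns, and suppose that $\mathcal S_M$ is good and has $n$ points. For $n$ fixed and $N$ large, no point is crowded, so all overlaps between distinct points are within $\delta_N$ of $q$. The vector $(S_{M+1}(\sigma))_{\sigma\in\mathcal S_M}$ is then close in law to $(\sqrt q\,z+\sqrt{1-q}\,z_a)_{a\le n}$. Thus, uniformly over such sets,

$$\mathbf P(Z_{M+1}=n'\mid\mathcal S_M)=\Pi(n,n')+o(1).\tag{14}$$

For arbitrary $n$, apply Lemma 6.1 to the uniform measure on $\mathcal S_M$, with $\eta=1/n+e^{-c\sqrt N}$. This gives

$$\mathbf P(Z_{M+1}=n'\mid\mathcal S_M)\le K_{n'}\big(n^{-a}+e^{-ac\sqrt N}\big).\tag{15}$$

*Step 2: the Green function.* For $n\ge1$, set $\Lambda_N(n)=\sum_{M_-\le M\le M_+}\mathbf P(Z_M=n)$. Each pattern multiplies the conditional expectation of $Z_M$ by $\bar\Phi(\kappa)$. Starting from the first time at which $Z_M\le k$, we get

$$\sum_{n\le k}n\Lambda_N(n)\le\frac k{\Phi(\kappa)}.\tag{16}$$

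A dyadic decomposition then gives $\sum_{n>k}n^{-a}\Lambda_N(n)\le Kk^{-a}$.

Let $\Lambda$ be a subsequential limit of $\Lambda_N$. Sum $\mathbf P(Z_M\ge1,Z_{M+1}=n')$ over $M$, using (14) for $Z_M\le k$ and (15) for $Z_M>k$. The boundary terms vanish, since $Z_{M_-}\to\infty$ and $Z_{M_+}\to0$ in probability. Letting $N\to\infty$ and then $k\to\infty$, we obtain

$$\Lambda(n')=\sum_n\Lambda(n)\Pi(n,n')\quad(n'\ge1),\qquad\qquad1=\sum_n\Lambda(n)\Pi(n,0).\tag{17}$$

For $x\in(0,1]$, define

$$G(x)=\sum_n\Lambda(n)\,nx(1-x)^{n-1}.$$

By (16) and summation by parts, $G$ is bounded. Two successive binomial thinnings form a single one, so (17) gives $G(x)=\mathbf EG(xW)$. Iterating, $G(x)=\mathbf EG(xW_1\cdots W_l)$, where the $W_j$ are independent copies of $W$.

The variable $\log W$ has a density. For such a random walk, the total variation distance between the law of the $l$-th sum and any fixed translate of it tends to $0$ (see [10]). Hence $G$ is a constant $c$. Comparing power series in $1-x$ gives $\Lambda(n)=c/n$. The second relation in (17) now reads

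$$1=c\sum_{n\ge1}\frac{\mathbf E(1-W)^n}n=c\mu.$$

So $\Lambda_N(n)\to1/(\mu n)$ along the whole sequence.

*Step 3: the number of solutions.* Up to $o(1)$, the probability that $Z_{\tau-j}=n_j$ for all $j\le L$ equals

$$\sum_{M_-\le M\le M_+}\mathbf P(Z_M=n_L,\dots,Z_{M+L}=n_0,\ Z_{M+L+1}=0).$$

By (14) and Step 2, it converges to the right-hand side of (2). By (17), these limits are consistent in $L$ and sum to $1$, which proves the first assertion. The chain with kernel $\Pi$ is absorbed at $0$, so that $\sum_j\mathbf P(\mathcal Z_j=n)=1/(\mu n)<\infty$. Hence $\mathcal Z_j\to\infty$ as $j\to\infty$.

*Step 4: the magnetizations.* Fix the values $Z_{\tau-j}=n_j$ for $j\le L$. List the elements of $\mathcal S_{\tau-L}$ by decreasing number of consecutive patterns stored, breaking ties uniformly at random. This gives an $n_L\times N$ array whose first $n_j$ rows form $\mathcal S_{\tau-j}$.

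Permuting the sites preserves the law of the disorder and does not change the numbers $Z_M$, so the columns of the array are exchangeable. With probability tending to $1$, the set $\mathcal S_{\tau-L}$ is good, and its pairwise overlaps are at most $\bar\rho$. By Theorem 1.2, the type of the array then tends to $\nu_{n_L}$ in probability. Consequently the first $m$ columns converge in law to independent variables with law $\nu_{n_L}$. This is the second assertion.

For the third one, enlarge $\epsilon_N$ if necessary, so that $\tau-j_N\ge M_-$ with probability tending to $1$. By Step 3 and monotonicity, $Z_{\tau-j_N}\to\infty$ in probability. Since $\mathcal S_{\tau-j_N}$ is good, $n$ independent uniform samples from it have pairwise overlaps at most $\bar\rho$, with probability tending to $1$. Their type tends to $\nu_n$, and their first $m$ columns are asymptotically independent as before. Writing moments as replica averages, we get

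$$\mathbf E\prod_{i\le m}\langle\sigma_i\rangle_{\tau-j_N}^{k_i}\longrightarrow\prod_{i\le m}\mathbf E\tanh^{k_i}(\sqrt r\,z)$$

for all integers $k_i\ge0$. The variables are bounded, so this completes the proof. □
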